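# Critical Exponents in Sparse Reconstruction from One Frozen Coordinate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparse vector in $\mathbb R^N$ can be estimated from $M\approx\alpha N$ Gaussian measurements by minimizing $\frac12\|\mathbf y-\mathbf H\mathbf x\|^2+\lambda V(\mathbf x)$. Without noise, the mean squared error (MSE) vanishes as $\lambda\to0$ above a critical value $\alpha_c$, and stays positive below it. Ramezanali, Mitra and Sengupta derived critical exponents for this transition from mean-field equations obtained by a cavity heuristic. We give a short, self-contained proof of those equations, including the noiseless case. Its main step is to freeze one coordinate and regress one Gaussian vector on another. We then reduce the critical behavior to a single equation of state. For Basis Pursuit, this yields the whole predicted table of scaling laws, with constants. In particular, $\mathrm{MSE}\propto\lambda^{4/3}$ on the critical line when the non-zero entries have a finite positive density at the origin. The corresponding prediction $\mathrm{MSE}\propto\lambda$ for the Elastic Net is false: the exponent is again $4/3$. The two algorithms do have different exponents when that density vanishes like a power or has a gap.

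## 1 Introduction

Adding a sparsity-inducing penalty to a least squares cost is the standard way to solve a linear system with more unknowns than equations. Two common choices are the $\ell_1$ norm, which gives Basis Pursuit [3], and a combination of the $\ell_1$ norm with a quadratic term, which gives the Elastic Net [4]. For large Gaussian measurement matrices, both pass abruptly from failure to success as the number of measurements grows. The location of this transition is known from polytope geometry [5], conic geometry [6] and the replica method [7].

Ramezanali, Mitra and Sengupta [1] asked how the error behaves near the transition. Their answer has two parts. The first, their Proposition 1, replaces the optimization by a self-consistent problem in one variable, and is supported by a two-step cavity heuristic [2]. The second expands the self-consistency equations formally, one regime at a time, to obtain tables of critical exponents.

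Rigorous versions of the first part are known, and each rests on substantial machinery. Bayati and Montanari [8] use the state evolution theorem for a message passing algorithm, and then prove that the algorithm converges to the minimizer. Another route [9, 10, 11] combines Gordon's comparison inequality with minimax duality, and then analyzes the minimizers of an auxiliary random problem. El Karoui [12] controls expansions under deletion of a row and of a column. Bellec and Zhang [13] prove normality of de-biased estimators from their derivatives and a second order Stein formula. For the second part, the closest rigorous work we know is that of Weng, Maleki and Zheng [14]. They expand the optimally tuned error at small noise, strictly above the threshold, and show how it depends on the mass of the signal near zero.

The proof given here needs no iterative algorithm, comparison inequality, minimax theorem or derivative of the estimator. We hold one coordinate at a value $t$ and let $T(t)$ be the correlation of its column with the residual. Three observations then give the mean-field equations.

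1. The frozen column merges with the Gaussian noise, so a linear regression shows that $T(t)$ is asymptotically Gaussian.
2. The function $T$ is monotone, so its law at each fixed $t$ determines the law of the unfrozen coordinate.
3. The inner products of the residual with the noise and with itself give the two self-consistency equations.

The first two observations have precedents in hypothesis testing. Celentano, Montanari and Wei [15] treat an omitted column as noise and prove normality of essentially the same statistic, using a mean-field description that they first obtain from Gordon's inequality. Sengupta and Janson [16] use the monotonicity of a frozen LASSO problem to compute an exact null distribution for a fixed design. Our point is that, together with the third observation, these devices prove the mean-field description itself. The methods of [8, 10, 11] give more in other directions, such as non-Gaussian noise, general losses and exponential bounds. None of this is needed for the results of [1].

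We prove Proposition 1 of [1], the phase boundary, and every entry of the Basis Pursuit table (Table 2 of [1]). Two claims of [1] are false as stated, and we prove corrected versions.

- Most of the Elastic Net table (Table 3 of [1]) is incorrect, including the law $\mathrm{MSE}\propto\lambda$ (Section 5.3).
- With noise, the error at $\alpha=\alpha_c$ is not always increasing in $\lambda$. A positive $\lambda$ does help, although the relative gain vanishes with the noise (Section 5.2).

## 2 Notation and Outline

Vectors and matrices are in boldface, and $\|\cdot\|$ is the Euclidean or operator norm. The variable $Z$ is standard normal and independent of the signal. Its density is $\phi$, and $\Phi(\tau)=\mathbb P(Z>\tau)$. We write $\mathbb E[Y;A]$ for the expectation of $Y$ restricted to the event $A$. The relation $\sim$ means that a ratio tends to one, and $\asymp$ that it stays between positive constants. The symbols $o_P$ and $O_P$ denote orders in probability.

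Besides elementary convexity and weak convergence, we use three textbook facts.

- **(F1)** $\mathbb E[Zf(Z)]=\mathbb Ef'(Z)$ for Lipschitz $f$.
- **(F2)** An $\ell$-Lipschitz function of a standard Gaussian vector has variance at most $\ell^2$ [18, Theorem 3.20].
- **(F3)** For $0<\theta\le1$, the unit sphere of $\mathbb R^n$ has a $\theta$-net with at most $(3/\theta)^n$ points. The matrix $\mathbf H$ below satisfies $\mathbb P(\|\mathbf H\|>L)\le e^{-N}$ for some constant $L$ and all large $N$ [19, Corollary 4.2.13 and Theorem 4.4.5].

Section 3 states the reduction to one variable, which is proved in the Appendix. Section 4 specializes it to the two algorithms and finds the phase boundary. Section 5 derives the exponents.

## 3 Problem Formulation and Method

We observe $\mathbf y=\mathbf H\mathbf x_0+\boldsymbol\zeta$. The $M\times N$ matrix $\mathbf H$ has independent $\mathcal N(0,1/M)$ entries. The noise $\boldsymbol\zeta\sim\mathcal N(0,\sigma^2\mathbf I_M)$ is independent of $\mathbf H$, and $\sigma=0$ is allowed. We let $N\to\infty$ with $M/N\to\alpha\in(0,\infty)$.

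The signal $\mathbf x_0$ is held fixed. We assume that the empirical law of its entries converges, together with its second moment, to the law of a square-integrable variable $X$. This holds almost surely if the entries are independent copies of $X$. The estimate is any measurable choice of

$$
\hat{\mathbf x}\in\operatorname*{argmin}_{\mathbf x}\ \tfrac12\|\mathbf y-\mathbf H\mathbf x\|^2+\sum_aU(x_a).\tag{1}
$$

For $s,b>0$, the corresponding single variable problem and its error are

$$
\eta(\xi)=\operatorname*{argmin}_x\Big\{\tfrac b2(x-\xi)^2+U(x)\Big\},\qquad u=\eta(X+sZ)-X.\tag{2}
$$

For convex $U$, we have $v\in\partial U(x)$ exactly when $x=\eta(x+v/b)$. Both $\eta(\xi)$ and $\xi-\eta(\xi)$ are nondecreasing, so $0\le\eta'\le1$ almost everywhere.

**Proposition 1 (Reduction to a Single Variable).** *Let $U:\mathbb R\to[0,\infty)$ be convex and vanish exactly at $0$, and suppose $\sigma^2+\mathbb EX^2>0$. The equations*

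$$
\mathbb Eu^2=\alpha(s^2-\sigma^2),\qquad \mathbb E[Zu]=\alpha s(1-b)\tag{3}
$$

*have exactly one solution with $s,b>0$. For this solution, the empirical law of the pairs $(x_{0a},\hat x_a)$ converges weakly, in probability, to the law of $(X,X+u)$. Moreover,*

$$
\tfrac1N\|\hat{\mathbf x}-\mathbf x_0\|^2\longrightarrow q:=\mathbb Eu^2
$$

*in probability and in mean.*

By (F1), the second equation reads $b=1-\mathbb E\eta'(X+sZ)/\alpha$, so $b\le1$. With the dictionary in Table 1, Eqs. (3) are the equations of [1], with the weight of the quadratic loss set to one. For Basis Pursuit and the Elastic Net, the Appendix also shows that the MSE has the same limit when it is averaged over an iid signal. As in [1], the limit $N\to\infty$ is always taken first.

**Table 1.** Correspondence of symbols.

| Here | In [1] | Meaning |
|---|---|---|
| $\sigma$ | $\sigma_\zeta$ | level of the additive noise |
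| $s$ | $\sigma_\xi$ | level of the effective noise |
| $1/b$ | $\sigma^2_{\rm eff}$ | inverse stiffness of the single variable problem |
| $\mathbb E\eta'/b$ | $\overline\chi$ | average local susceptibility |
| $q$ | $q$ | limiting MSE |

## 4 Main Result

### 4.1 The Equations for Basis Pursuit and the Elastic Net

We treat both algorithms together by taking

$$
U(x)=\lambda\big(|x|+\tfrac g2x^2\big),\qquad\lambda>0,
$$

with $g\ge0$ fixed. Basis Pursuit is the case $g=0$. The law of $X$ is $(1-\rho)\delta_0+\rho\pi$, where $0<\rho<1$ and $\pi$ has no atom at zero. We write $\mathbb E_\pi$ and $\mathbb P_\pi$ when $X$ is drawn from $\pi$.

Put

$$
\tau=\frac{\lambda}{bs},\qquad k=1+g\tau s,\qquad\mu=\frac Xs,\qquad\omega=\mu+Z,
$$

and let $c$ be the point of $[-\tau,\tau]$ nearest to $\omega$. The minimizer in (2) is a scaled soft threshold, $\eta(X+sZ)=s(\omega-c)/k$. The normalized error is therefore

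$$
W:=\frac us=\frac{Z-c-g\tau X}{k}.\tag{4}
$$

Define $F_2(s,\tau)=\mathbb EW^2$ and $F_0(s,\tau)=\mathbb E[ZW]=\mathbb P(|\omega|>\tau)/k$. Eqs. (3) become

$$
\alpha=\frac{\alpha\sigma^2}{s^2}+F_2(s,\tau),\tag{5}
$$

$$
\alpha=\frac{\alpha\lambda}{\tau s}+F_0(s,\tau).\tag{6}
$$

By Proposition 1, they have exactly one solution with $s,\tau>0$.

As $s\to0$, the functions $F_2$ and $F_0$ will be seen to approach

$$
A_2(\tau)=(1-\rho)\,\mathbb E(|Z|-\tau)_+^2+\rho(1+m\tau^2),\qquad A_0(\tau)=2(1-\rho)\Phi(\tau)+\rho,
$$

where $m=\mathbb E_\pi(1+g|X|)^2$. By (F1), $\mathbb E(|Z|-\tau)_+^2=2\Phi(\tau)-\tau\,\mathbb E(|Z|-\tau)_+$. Hence, whatever the value of $m$,

$$
\tau A_2'(\tau)=2\big(A_2(\tau)-A_0(\tau)\big).\tag{7}
$$

The function $A_2$ is strictly convex, with $A_2(0)=1$, $A_2'(0)<0$ and $A_2(\infty)=\infty$. It thus has a unique minimizer $\tau_c>0$. Using (7), we define

$$
\alpha_c=A_2(\tau_c)=A_0(\tau_c)\in(\rho,1).\tag{8}
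$$

The critical behavior is governed by the difference $\Gamma(s,\tau)=A_2(\tau)-F_2(s,\tau)$. To describe it, let

$$
\psi_\tau(z)=\mathbb E\big[2+\tau^2-(z+Z)^2;\ |z+Z|\le\tau\big].
$$

**Lemma 2.** *(i) If $s\to0$ and $\tau\to\tau_*\in[0,\infty]$, then $F_2\to A_2(\tau_*)$. If $\tau_*$ is finite, then also $F_0\to A_0(\tau_*)$.*

*(ii) As $(s,\tau)\to(0,\tau_c)$,*

$$
\Gamma\sim\rho\,\mathbb E_\pi\psi_\tau(X/s)+2g\tau_c\alpha_c\,s>0,\qquad A_0-F_0=O(\Gamma).\tag{9}
$$

*Proof.* Expanding the square in (4) and using (F1) gives

$$
k^2F_2=1-2\,\mathbb P(|\omega|\le\tau)+\mathbb E(c+g\tau X)^2.
$$

For $g=0$ this is the usual unbiased risk formula for soft thresholding [20]. The event $X=0$ contributes to $k^2F_2$ and $kF_0$ exactly the first terms of $A_2$ and $A_0$. Subtracting, we find

$$
k^2F_2=A_2-\rho\,\mathbb E_\pi\psi_\tau(\mu)-2\rho g\tau s\,\mathbb E_\pi\big[\tau|\mu|-\mu c\big],\qquad kF_0=A_0-\rho\,\mathbb P_\pi(|\omega|\le\tau).
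$$

Given $\mu$, the mean of $\tau|\mu|-\mu c$ lies between $0$ and $2\tau|\mu|\Phi(|\mu|-\tau)$. For bounded $\tau$, this is bounded and vanishes as $|\mu|\to\infty$. The same is true of $\psi_\tau(\mu)$, and $\mathbb P_\pi(|\omega|\le\tau)\le\frac12\mathbb E_\pi\psi_\tau(\mu)$. Dominated convergence now gives (i) for finite $\tau_*$. It also gives (ii), since $1-k^{-2}=(2+o(1))g\tau s$.

Finally, $W\le\max(Z-\tau,-\mu)$ when $X>0$, and symmetrically when $X<0$. If $\tau_*=\infty$, then $|W|\to\infty$ on $\{X\ne0\}$, and Fatou's lemma applies. ∎

Uniqueness lets us bound the solution by testing a single point.

**Lemma 3.** *Suppose that $(s_1,\tau_1)$ satisfies (6) with $\lambda>0$ and makes the right side of (5) smaller than $\alpha$. Then the solution of (5)–(6) has $s<s_1$.*

*Proof.* The right side of (6) decreases strictly in $\tau$, from $\infty$ to $0$. So (6) defines a continuous curve $\tau(s)\ge\lambda/s$. Along this curve, $F_2\to\infty$ as $s\to0$ by Lemma 2(i). Hence (5) holds at some point of the curve with $s<s_1$. ∎

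### 4.2 The Phase Boundary

**Theorem 4.** *Let $\sigma=0$. If $\alpha>\alpha_c$, then $q=O(\lambda^2)$ as $\lambda\to0$. If $\alpha<\alpha_c$, then $\inf_{\lambda>0}q>0$.*

*Proof.* Here $q=\alpha s^2$. If $\alpha>\alpha_c$, choose $\tau_1>\tau_c$ with $A_2(\tau_1)<\alpha$. Then also $A_0(\tau_1)<\alpha$. The continuous function $s\mapsto\tau_1s\,(1-F_0(s,\tau_1)/\alpha)$ is asymptotic to a positive multiple of $s$ at zero. It therefore takes each small value $\lambda$ at some $s_1=O(\lambda)$, and Lemma 3 gives $s<s_1$.

Conversely, if $s\to0$ along a sequence of solutions, then (5) and Lemma 2(i) give $\alpha\ge\min A_2=\alpha_c$. ∎

**Remark.** For $g=0$, Eq. (8) is the Donoho–Tanner curve

$$
\alpha_c=\frac{2\phi(\tau_c)}{\tau_c+2(\phi(\tau_c)-\tau_c\Phi(\tau_c))},\qquad\frac\rho{\alpha_c}=1-\frac{\tau_c\Phi(\tau_c)}{\phi(\tau_c)},
$$

which does not depend on $\pi$. For $g>0$ the threshold is higher and depends on $\pi$ through $m$. In both cases, $\alpha_c=\min A_2$ is the statistical dimension formula of [6].

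## 5 Critical Exponents

There are three ways to leave the critical point: lower $\alpha$, add noise, or increase $\lambda$. One relation covers all of them.

**Theorem 5 (Equation of State).** *Let $(\alpha,\sigma,\lambda)\to(\alpha_c,0,0)$ with $\alpha\le\alpha_c$, $\sigma\ge0$ and $\lambda>0$. Then the solution of (5)–(6) tends to $(0,\tau_c)$, the error satisfies $q\sim\alpha_cs^2$, and*

$$
\Gamma\ \sim\ (\alpha_c-\alpha)+\frac{\alpha_c\sigma^2+C_*\lambda^2}{s^2},\qquad C_*=\frac{\alpha_c^2}{2(1-\rho)\,\tau_c^3\,\phi(\tau_c)}.\tag{10}
$$

*Proof.* Put $t=\tau-\tau_c$ and $p=-A_0'(\tau_c)=2(1-\rho)\phi(\tau_c)$. Differentiating (7) gives $A_2''(\tau_c)=2p/\tau_c$, so

$$
A_2=\alpha_c+\big(p/\tau_c+o(1)\big)t^2,\qquad A_0=\alpha_c-pt+O(t^2).\tag{11}
$$

We first locate the solution. At the parameters $(\alpha_c,0,0)$, Eq. (6) reads $F_0(s_1,\tau)=\alpha_c$. For each $s_1>0$ it has a unique root $\tau_1$, because $F_0$ decreases strictly from $1$ to $0$. By Lemma 2(i), $\tau_1\to\tau_c$ as $s_1\to0$. Then (9) and (11) give $\tau_1-\tau_c=O(\Gamma)$, and so

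$$
F_2(s_1,\tau_1)=\alpha_c+O(\Gamma^2)-\Gamma<\alpha_c
$$

for every small $s_1$. Fix such an $s_1$. The root of (6) depends continuously on the parameters, so the hypothesis of Lemma 3 holds for all parameters near $(\alpha_c,0,0)$ with $\lambda>0$. Hence $s\to0$. Since $F_2\le\alpha_c$ by (5), Lemma 2(i) forces $\tau\to\tau_c$.

Now rewrite (5) as

$$
\Gamma=(\alpha_c-\alpha)+\frac{\alpha\sigma^2}{s^2}+(A_2-\alpha_c).\tag{12}
$$

The three terms are nonnegative, so each is at most $\Gamma$, which tends to zero. In particular, $t^2=O(\Gamma)$ and $q=\alpha(s^2-\sigma^2)\sim\alpha_cs^2$. By (9) and (11), Eq. (6) becomes

$$
\frac{\alpha\lambda}{\tau s}=pt+O(\Gamma).
$$

Squaring and using (11) gives $A_2-\alpha_c=C_*\lambda^2/s^2+o(\Gamma)$. Substitution in (12) proves (10). ∎

### 5.1 The Scaling Laws

It remains to read $\Gamma$ off from (9). Uniformly for $\tau$ near $\tau_c$, we have $\psi_\tau(z)=\exp(-z^2/2+O(1+|z|))$. We consider the two classes of signals studied in [1].

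*Power law.* Suppose that near the origin $\pi$ has a density $\pi(x)\sim f|x|^\gamma$, with $f>0$ and $\gamma>-1$. The mass outside a fixed neighborhood of the origin contributes an exponentially small amount. The substitution $x=sz$ and dominated convergence give

$$
\mathbb E_\pi\psi_\tau(X/s)\sim f s^{1+\gamma}\int|z|^\gamma\psi_{\tau_c}(z)\,dz.
$$

*Gap.* Suppose that the support of $\pi$ lies at distance $x_{\min}>0$ from the origin. Then

$$
\ln\mathbb E_\pi\psi_\tau(X/s)\sim-\frac{x_{\min}^2}{2s^2}.
$$

Thus $\ln\Gamma\sim-x_{\min}^2/(2s^2)$ for Basis Pursuit with a gap. In every other case $\Gamma\sim Ds^\nu$, where $D>0$ is the leading coefficient in (9) and

$$
\nu=\begin{cases}1+\gamma&\text{Basis Pursuit, power law},\\ \min(1+\gamma,\,1)&\text{Elastic Net, power law},\\ 1&\text{Elastic Net, gap}.\end{cases}\tag{13}
$$

Keeping one term at a time on the right of (10) proves Table 2. In its first two rows, $s$ stays away from zero as $\lambda\to0$, by Theorem 4 or because $s\ge\sigma$. The $\lambda^2$ term therefore drops out, and those entries hold for both the upper and the lower limit of $q$ as $\lambda\to0$.

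**Table 2.** Asymptotic equivalents of the MSE near the critical point.

| Regime | Cases in (13) | Basis Pursuit with a gap |
|---|---|---|
| $\sigma=0$; $\lambda\to0$, then $\alpha\uparrow\alpha_c$ | $\alpha_c\Big(\dfrac{\alpha_c-\alpha}{D}\Big)^{2/\nu}$ | $\dfrac{\alpha_cx_{\min}^2}{2\ln(1/(\alpha_c-\alpha))}$ |
| $\alpha=\alpha_c$; $\lambda\to0$, then $\sigma\to0$ | $\alpha_c\Big(\dfrac{\alpha_c\sigma^2}{D}\Big)^{2/(2+\nu)}$ | $\dfrac{\alpha_cx_{\min}^2}{2\ln(1/\sigma^2)}$ |
| $\alpha=\alpha_c$, $\sigma=0$; $\lambda\to0$ | $\alpha_c\Big(\dfrac{C_*\lambda^2}{D}\Big)^{2/(2+\nu)}$ | $\dfrac{\alpha_cx_{\min}^2}{4\ln(1/\lambda)}$ |

For Basis Pursuit, these are the six laws predicted in [1]: $(\alpha_c-\alpha)^{2/(1+\gamma)}$, $(\sigma^2)^{2/(3+\gamma)}$, $\lambda^{4/(3+\gamma)}$, and the three inverse logarithms.

### 5.2 The Trade-off in $\lambda$ with Additive Noise

**Proposition 6.** *If $\sigma>0$ and $\alpha\le1$, then $\inf_{\lambda>0}q<\liminf_{\lambda\to0}q$.*

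*Proof.* By (4), $\tau\,\partial_\tau W=-(Z-W)/k$ when $|\omega|>\tau$, while $W=-\mu$ when $|\omega|\le\tau$. Therefore

$$
\tau\,\partial_\tau F_2=-\frac2k\,(F_0-F_2+G),\qquad G=\mathbb E\big[\mu\omega;\ |\omega|\le\tau\big].\tag{14}
$$

Here $G\ge0$, because $\phi(\omega-\mu)\ge\phi(-\omega-\mu)$ whenever $\mu\omega\ge0$.

Suppose that the infimum is approached along a sequence $\lambda\to0$. Then $s\to s_*\in[\sigma,\infty)$, and we may assume $\tau\to\tau_*\in[0,\infty]$. Since $F_2(s_*,0)=1$, Eq. (5) excludes $\tau_*=0$. Eq. (6) then gives $F_0\to\alpha$, which excludes $\tau_*=\infty$.

At $(s_*,\tau_*)$ we have $F_0=\alpha>F_2$, so $\partial_\tau F_2<0$ by (14). Increase $\tau$ slightly. The right side of (5) falls below $\alpha$. So does $F_0$, which means that (6) holds for some $\lambda>0$. For that $\lambda$, Lemma 3 gives $s<s_*$, a contradiction. ∎

For $\alpha>\alpha_c$, this confirms that a non-zero $\lambda$ lowers the error, as stated in [1]. The proposition also applies at $\alpha=\alpha_c$, so the error there is not an increasing function of $\lambda$.

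The gain at $\alpha_c$ is, however, of lower order as $\sigma\to0$. Any choice of $\lambda$ that does as well as $\lambda\to0$ has $s\to0$. Then $\tau$ is bounded by Lemma 2(i), and $\lambda\le\tau s\to0$. So Theorem 5 applies, and $s^2\Gamma\ge\alpha_c\sigma^2$ by (12). For both classes of signals, $\inf_\lambda q$ therefore obeys the second row of Table 2.

The perturbation used above also shows that $\partial_\tau F_2=0$ at any minimizing $\lambda$. By (5), (6) and (14), this means $\alpha\lambda/(\tau s)=\alpha\sigma^2/s^2+G$. In the cases listed in (13), we have $\sigma^2/s^2\asymp s^\nu$, and the estimates of Section 5.1 give $G=O(s^\nu)$. Hence

$$
\lambda_{\rm opt}\asymp s^{1+\nu}\asymp(\sigma^2)^{(1+\nu)/(2+\nu)}.
$$

For Basis Pursuit, this is the tuning $(\sigma^2)^{(2+\gamma)/(3+\gamma)}$ proposed in [1].

### 5.3 The Elastic Net

For $\gamma=0$, which includes Gaussian $\pi$, we have $\int\psi_\tau(z)\,dz=4\tau+\frac43\tau^3$. On the critical line without noise, Table 2 gives, for every $g\ge0$,

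$$
q\sim\alpha_c\left(\frac{C_*}{\rho f\,(4\tau_c+\frac43\tau_c^3)+2g\tau_c\alpha_c}\right)^{2/3}\lambda^{4/3}.
$$

This disproves the law $q\propto\lambda$ stated in [1] for $g>0$. That law rests on the assertion, in Section 5.4 of [1], that (7) fails for the Elastic Net, so that $A_2$ has non-zero slope at $\tau_c$. But the quadratic penalty changes only the constant $m$, and (7) holds for every $m$. (The cross term in $m$ is $2g\,\mathbb E_\pi|X|$. It appears in [1] without the factor $2$, which moves the boundary but does not affect (7).)

The quadratic penalty acts instead through the factor $k$, which adds a term linear in $s$ to (9). If $\gamma\le0$, the order of $\Gamma$ is unchanged, and the two algorithms share all three exponents. If $\gamma>0$, or if $\pi$ has a gap, the linear term dominates. The Elastic Net then follows the laws $(\alpha_c-\alpha)^2$, $(\sigma^2)^{2/3}$ and $\lambda^{4/3}$, and Basis Pursuit does not. Of Table 3 in [1], only the first two rows are correct, and only for $\gamma\le0$.

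## 6 Conclusion and Summary

The mean-field equations for penalized least squares follow from one frozen coordinate, one Gaussian regression and two inner products. Near the transition they reduce to the relation (10), in which the penalty and the signal affect the exponents only through $\Gamma$. This proves the scaling laws of [1] for Basis Pursuit and corrects those for the Elastic Net. Among the signals considered, the two algorithms lie in different universality classes exactly when $\gamma>0$ or $\pi$ has a gap.

## Appendix: Proof of the Single Variable Reduction

We prove Proposition 1. Write

$$
\mathbf u=\hat{\mathbf x}-\mathbf x_0,\qquad\mathbf r=\boldsymbol\zeta-\mathbf H\mathbf u,\qquad\mathbf v=\mathbf H^T\mathbf r.
$$

Optimality in (1), and comparison with $\mathbf x=0$, give

$$
v_a\in\partial U(\hat x_a),\qquad\|\mathbf r\|^2+2\sum_aU(\hat x_a)\le\|\mathbf y\|^2.\tag{15}
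$$

The entries of $\mathbf y$ are centered Gaussians of bounded variance, so every moment of $\|\mathbf y\|^2/N$ is bounded. In the single variable problem, we put $v=b(sZ-u)\in\partial U(X+u)$.

In Steps 2–5, we assume that $\sigma>0$ and that $U(x)-\kappa x^2/2$ is convex for some $\kappa>0$. Step 6 removes both assumptions.

### Step 1: Uniqueness

Take two solutions $(s_i,b_i)$ of (3), with variables $u_i,v_i$ built from the same $(X,Z)$. Monotonicity of $\partial U$ and Eqs. (3) give

$$
0\le\frac{\mathbb E[(v_1-v_2)(u_1-u_2)]}\alpha=-(b_1s_1-b_2s_2)^2-(b_1+b_2)\Big(s_1s_2-\sigma^2-\frac{\mathbb E[u_1u_2]}\alpha\Big).
$$

The vector $(\sigma,u_i/\sqrt\alpha)$ has norm $s_i$ in $\mathbb R\oplus L^2$, so the last bracket is nonnegative by Cauchy–Schwarz. Both terms must vanish, whence $b_1s_1=b_2s_2$ and $u_1/s_1=u_2/s_2$. The second equation of (3) now gives $b_1=b_2$, and so $s_1=s_2$. (Convexity in $L^2$ is used for the same purpose in [15, 17].)

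### Step 2: Defining $s$ and $b$

Compare two data sets $(\mathbf H,\boldsymbol\zeta)$ and $(\mathbf H',\boldsymbol\zeta')$, and let $\Delta$ denote primed minus unprimed. We have

$$
\Delta\mathbf r=\Delta\boldsymbol\zeta-\Delta\mathbf H\,\mathbf u'-\mathbf H\Delta\mathbf u,\qquad\Delta\mathbf v=\Delta\mathbf H^T\mathbf r'+\mathbf H^T\Delta\mathbf r.
$$

Strong convexity gives $\langle\Delta\mathbf v,\Delta\mathbf u\rangle\ge\kappa\|\Delta\mathbf u\|^2$, that is,

$$
\|\Delta\mathbf r\|^2+\kappa\|\Delta\mathbf u\|^2\le\langle\Delta\mathbf r,\ \Delta\boldsymbol\zeta-\Delta\mathbf H\,\mathbf u'\rangle+\langle\mathbf r',\ \Delta\mathbf H\,\Delta\mathbf u\rangle.\tag{16}
$$

For large $L$, the set $\Omega=\{\|\mathbf H\|\le L,\ \|\boldsymbol\zeta\|\le L\sqrt N\}$ has probability tending to one. On it, $\mathbf u$ and $\mathbf r$ have norm $O(\sqrt N)$ by (15). By (16), the vectors $\mathbf u,\mathbf r,\mathbf v$ are then $O(1)$-Lipschitz functions on $\Omega$ of the standard Gaussian vector $(\sqrt M\mathbf H,\boldsymbol\zeta/\sigma)$. Consequently, for bounded Lipschitz $\Psi$, the quantities

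$$
\frac{\langle\boldsymbol\zeta,\mathbf r\rangle}M,\qquad\frac{\|\mathbf r\|^2}M,\qquad\frac1N\sum_a\Psi(x_{0a},\hat x_a,v_a)
$$

are bounded and $O(N^{-1/2})$-Lipschitz on $\Omega$. Extend them to the whole space with the same Lipschitz constant. By (F2), each is within $o_P(1)$ of a deterministic number. Any subsequence therefore has a further one along which, in probability,

$$
\langle\boldsymbol\zeta,\mathbf r\rangle/M\to\sigma^2b,\qquad\|\mathbf r\|^2/M\to R^2,\tag{17}
$$

for constants $b$ and $R\ge0$.

These constants are positive. Let $\mathbf r^0$ be the residual for the data $(\mathbf H,0)$, and apply (16) with $\Delta\mathbf H=0$. Since $\boldsymbol\zeta=\Delta\mathbf r+\mathbf H\Delta\mathbf u$, we get $\langle\boldsymbol\zeta,\mathbf r-\mathbf r^0\rangle\ge\|\boldsymbol\zeta\|^2/(1+L^2/\kappa)$ on $\Omega$. By independence, $\langle\boldsymbol\zeta,\mathbf r^0\rangle=O_P(\sqrt N)$. So $b>0$, and $R\ge\sigma b$ by Cauchy–Schwarz. We set $s=R/b$.

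### Step 3: Freezing a Coordinate

Let $a$ be a uniformly random index, independent of the data, and let $\mathbf h$ be column $a$ of $\mathbf H$. Hold $x_a$ at the value $t$ and minimize over the other coordinates. Call the residual $\mathbf r(t)$, and put

$$
T(t)=\langle\mathbf h,\mathbf r(t)\rangle.
$$

Then $\mathbf r(\hat x_a)=\mathbf r$ and $T(\hat x_a)=v_a$. The frozen problem is problem (1) with column $a$ deleted and with noise

$$
\mathbf w=\boldsymbol\zeta+d\,\mathbf h,\qquad d=x_{0a}-t.
$$

Applying (16) to it gives $\|\mathbf r(t')-\mathbf r(t)\|^2\le-(t'-t)\big(T(t')-T(t)\big)$. Thus $T$ is nonincreasing, and $\mathbf r(\cdot)$ is $\|\mathbf h\|$-Lipschitz.

Since $\hat x_av_a\ge\kappa\hat x_a^2$, these two properties imply

$$
\kappa|\hat x_a|\le|v_a|\le|T(0)|\le|T(x_{0a})|+\|\mathbf h\|^2|x_{0a}|.
$$

The vector $\mathbf r(x_{0a})$ is independent of $\mathbf h$, and its norm is at most $\|\mathbf y-x_{0a}\mathbf h\|$. So $T(x_{0a})$ has bounded fourth moment. Since $x_{0a}^2$ is uniformly integrable, so are $\hat x_a^2$, $u_a^2$ and $v_a^2$.

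In particular, for fixed $t$, both $\|\mathbf r(t)-\mathbf r\|$ and $\|\mathbf w-\boldsymbol\zeta\|$ are $O_P(1)$. Hence (17) also holds with $(\mathbf w,\mathbf r(t))$ in place of $(\boldsymbol\zeta,\mathbf r)$.

### Step 4: The Law of the Coordinate

Given $a$, regress $\mathbf h$ on $\mathbf w$:

$$
\mathbf h=\frac{d}{M\sigma^2+d^2}\,\mathbf w+\mathbf h^\perp,\qquad\mathbf h^\perp\sim\mathcal N\Big(0,\ \frac{\sigma^2}{M\sigma^2+d^2}\,\mathbf I_M\Big).
$$

The vector $\mathbf h^\perp$ is independent of $\mathbf w$ and the other columns, which together determine $\mathbf r(t)$. By (17),

$$
T(t)=bd+\langle\mathbf h^\perp,\mathbf r(t)\rangle+o_P(1),
$$

$$
\langle\mathbf h,\boldsymbol\zeta\rangle=\langle\mathbf h,\mathbf w\rangle-d\|\mathbf h\|^2=\langle\mathbf h^\perp,\mathbf w\rangle+o_P(1).
$$

Given $a$, $\mathbf w$ and the other columns, the two inner products with $\mathbf h^\perp$ are centered and jointly Gaussian. Their variances tend to $b^2s^2$ and $\sigma^2$, and their covariance tends to $\sigma^2b$. Therefore, in distribution,

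$$
\big(x_{0a},\ T(t),\ \langle\mathbf h,\boldsymbol\zeta\rangle\big)\longrightarrow\big(X,\ b(X+sZ-t),\ Y\big),\tag{18}
$$

where $(Z,Y)$ is a centered Gaussian pair, independent of $X$, with $\mathbb E[ZY]=\sigma^2/s$.

Now put $\xi_a=\hat x_a+v_a/b$. Then $\hat x_a=\eta(\xi_a)$ and $v_a=b(\xi_a-\eta(\xi_a))$, and both are nondecreasing in $\xi_a$. Fix a real number $\xi$ and take $t=\eta(\xi)$. If $\xi_a\le\xi$, then $\hat x_a\le t$, so

$$
T(t)\le T(\hat x_a)=v_a\le b(\xi-t).
$$

If $\xi_a>\xi$, these inequalities are reversed. Hence

$$
\{T(t)<b(\xi-t)\}\subseteq\{\xi_a\le\xi\}\subseteq\{T(t)\le b(\xi-t)\}.
$$

In the limit (18), both outer events become $\{X+sZ\le\xi\}$, up to a null set. The joint distribution functions therefore converge:

$$
\big(x_{0a},\ \xi_a,\ \langle\mathbf h,\boldsymbol\zeta\rangle\big)\longrightarrow(X,\ X+sZ,\ Y).\tag{19}
$$

### Step 5: Closing the Equations

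Take the inner product of $\mathbf r=\boldsymbol\zeta-\mathbf H\mathbf u$ with $\boldsymbol\zeta$ and with $\mathbf r$. Since $a$ is uniform,

$$
\frac{\mathbb E\langle\boldsymbol\zeta,\mathbf r\rangle}M=\sigma^2-\frac NM\,\mathbb E\big[u_a\langle\mathbf h,\boldsymbol\zeta\rangle\big],\qquad\frac{\mathbb E\|\mathbf r\|^2}M=\frac{\mathbb E\langle\boldsymbol\zeta,\mathbf r\rangle}M-\frac NM\,\mathbb E[u_av_a].
$$

All the integrands are uniformly integrable, by (15) and Step 3. Passing to the limit with (17) and (19) gives

$$
\sigma^2b=\sigma^2-\frac{\sigma^2}{\alpha s}\,\mathbb E[Zu],\qquad b^2s^2=\sigma^2b-\frac b\alpha\,\mathbb E[u(sZ-u)].
$$

The first identity is $\mathbb E[Zu]=\alpha s(1-b)$. Substituted in the second, it gives $\mathbb Eu^2=\alpha(s^2-\sigma^2)$. So $(s,b)$ solves (3), and by Step 1 it does not depend on the subsequence.

By (19), the mean empirical law of $(x_{0a},\hat x_a,v_a)$ converges to the law of $(X,X+u,v)$. By Step 2, the empirical law itself converges in probability. Uniform integrability extends this to second moments. This proves Proposition 1 under the two extra assumptions.

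### Step 6: Removing the Noise and the Strong Convexity

We use the fact that $\mathbf H$ is well conditioned on sparse vectors. Its use as a substitute for strong convexity goes back to [8, Lemma 3.1].

**Lemma 7.** *For each $\beta\in(0,1)$ there is a constant $C$ such that, for large $N$ and with probability at least $1-2e^{-N}$,*

$$
\|\mathbf z\|\le C\big(\|\mathbf H\mathbf z\|+\delta\sqrt N\big)
$$

*for every $\delta\ge0$ and every $\mathbf z$ with at most $\beta M$ entries exceeding $\delta$ in absolute value.*

*Proof.* For a fixed unit vector $\mathbf z$, Chernoff's bound for a chi-square variable gives $\mathbb P(\|\mathbf H\mathbf z\|\le t)\le(\sqrt e\,t)^M$. By (F3), we can choose $\theta$-nets of the unit spheres of all coordinate subspaces of dimension at most $\beta M$, with at most $2^N(3/\theta)^{\beta M}$ points in total. The probability that $\|\mathbf H\mathbf z\|\le2L\theta$ at one of these points is at most

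$$
2^N(3/\theta)^{\beta M}(2\sqrt e\,L\theta)^M\le e^{-N}
$$

if $\theta$ is a small constant. Outside this event, and when $\|\mathbf H\|\le L$, we have $\|\mathbf H\mathbf z\|\ge L\theta\|\mathbf z\|$ for all $\beta M$-sparse $\mathbf z$. Apply this to the entries of $\mathbf z$ that exceed $\delta$. The other entries form a vector of norm at most $\delta\sqrt N$. ∎

Now let $U$ and $\sigma$ be as in Proposition 1, and write $\boldsymbol\zeta=\sigma\mathbf n$ with $\mathbf n$ standard Gaussian. For $0<\varepsilon\le1$, primes will refer to the problem with penalty $U(x)+\varepsilon x^2/2$ and noise $(\sigma+\varepsilon)\mathbf n$. Steps 2–5 apply to it and give a solution $(s_\varepsilon,b_\varepsilon)$ of its equations.

*A uniform bound.* Convexity gives $U(x)\ge c_0(|x|-1)$ for some $c_0>0$. By (15), both $\mathbf x=\hat{\mathbf x}$ and $\mathbf x=\hat{\mathbf x}'$ satisfy

$$
\|\mathbf x\|_1\le N+\frac{\|\mathbf y\|^2}{2c_0},\qquad\|\mathbf H\mathbf x\|\le2\|\mathbf y\|,
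$$

each with its own $\mathbf y$. Lemma 7, with $\beta=\frac12$ and $\delta=2\|\mathbf x\|_1/M$, gives

$$
\|\mathbf x\|\le C\big(\|\mathbf y\|+\|\mathbf x\|_1/\sqrt N\big).\tag{20}
$$

On the exponentially rare exceptional event, use $\|\mathbf x\|\le\|\mathbf x\|_1$. It follows that $\mathbb E\|\mathbf x\|^4=O(N^2)$, uniformly in $\varepsilon$. In particular, $s_\varepsilon$ is bounded.

*Existence.* Suppose that $b_\varepsilon s_\varepsilon\to0$ along a sequence $\varepsilon\to0$. Then $v_\varepsilon=b_\varepsilon(s_\varepsilon Z-u_\varepsilon)\to0$ in $L^2$, since $\mathbb Eu_\varepsilon^2\le\alpha s_\varepsilon^2$. A subgradient of the perturbed penalty at $x\ne0$ has absolute value at least $U(x)/|x|$, which is bounded below away from the origin. So $X+u_\varepsilon\to0$ in probability, and also in $L^2$, because $|X+u_\varepsilon|\le|X|+s_\varepsilon|Z|$. Eqs. (3) then give $s_\varepsilon^2\to\sigma^2+\mathbb EX^2/\alpha>0$ and $b_\varepsilon\to1$, a contradiction.

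As $b_\varepsilon\le1$, the pairs $(s_\varepsilon,b_\varepsilon)$ therefore stay in a compact subset of $(0,\infty)^2$ as $\varepsilon\to0$. By dominated convergence, every limit point solves (3) for $(U,\sigma)$. By Step 1, the pairs converge to the unique solution $(s,b)$.

*Convergence.* Let $\varepsilon=\varepsilon_N\to0$ so slowly that the empirical law of $(x_{0a},\hat x'_a,v'_a)$ converges in probability, with its second moments, to the law of $(X,X+u,v)$. It suffices to show that $\Delta\mathbf x=\hat{\mathbf x}'-\hat{\mathbf x}$ has norm $o_P(\sqrt N)$. Convergence in mean then follows from the fourth moment bound.

We have $v_a'-\varepsilon\hat x_a'\in\partial U(\hat x_a')$ and $\mathbf H\Delta\mathbf x=\varepsilon\mathbf n-\Delta\mathbf r$. Monotonicity of $\partial U$ therefore gives

$$
\|\Delta\mathbf r\|^2\le\varepsilon\langle\Delta\mathbf r,\mathbf n\rangle-\varepsilon\langle\hat{\mathbf x}',\Delta\mathbf x\rangle=O_P(\varepsilon N).
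$$

So $\mathbf H\Delta\mathbf x$ and $\mathbf v'-\varepsilon\hat{\mathbf x}'-\mathbf v$ have norm $o_P(\sqrt N)$. By passing to subsequences, we may assume that all these convergences hold almost surely, and that $\|\hat{\mathbf x}\|=O(\sqrt N)$ almost surely by (20). Fix such an outcome.

The empirical laws of $(\hat x_a,\hat x'_a,v_a)$ are tight. Let $(x,x',v)$ be distributed according to any limit point. The graph of $\partial U$ is closed, so $v\in\partial U(x)\cap\partial U(x')$. If $x\ne x'$, then $U$ is affine with slope $v$ between these two points, and $\eta$ has a one-sided derivative equal to $1$ at $x'+v/b$. This last variable has the law of $X+sZ$, which has a density. Hence

$$
\mathbb P(x\ne x')\le\mathbb E\eta'(X+sZ)=\alpha(1-b).
$$

For each $\delta>0$, it follows that eventually at most $(1-b/2)M$ entries of $\Delta\mathbf x$ exceed $\delta$ in absolute value. The event of Lemma 7 holds eventually, almost surely. It gives $\limsup\|\Delta\mathbf x\|/\sqrt N\le C\delta$, with $C$ independent of $\delta$. Letting $\delta\to0$ completes the proof of Proposition 1. ∎

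**Remark.** For the penalties of Section 4, the MSE may also be averaged over an iid signal. If $g>0$, Eq. (15) gives $\lambda g\|\hat{\mathbf x}\|^2\le\|\mathbf y\|^2$. If $g=0$, comparison with $\mathbf x_0$ gives $\|\hat{\mathbf x}\|_1\le\|\mathbf x_0\|_1+\|\boldsymbol\zeta\|^2/(2\lambda)$, which we use in (20) and on its exceptional event. In both cases, the MSE given $\mathbf x_0$ is at most $C(1+\|\mathbf x_0\|^2/N)$. It is therefore uniformly integrable, and its average converges to $q$.
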